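\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cU}{{\mathcal U}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{game}{Game}

\title{\Large \bf A One-Invariant Proof of the Degree Condition
for Resilient Controller Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is resilient if it can stay safe while an adversary selects, at
each step, which of $m$ classes of inputs it must use. For the dynamics
$x(t+1)=x(t)+u(t)$ on the integer lattice with finitely many inputs,
Buci\'c, Ornik, and Topcu gave a sufficient condition for suitable classes
to exist: some set of $N$ safe states contains the initial state, and each
of its states has at least $\delta\geq1$ inputs leading back into the set,
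where $\delta\geq m\ln(mN)$. They prove existence by a random labeling and
then derandomize it to obtain an algorithm. In this paper, we prove both
results at once, without probability, from the fact that a certain betting
game creates no money. For existence alone our proof is about as long as the
classical union bound; the simplification concerns existence and
construction together. One more inequality shows that the same game succeeds
whenever $\delta>m\ln N+m-1$, a lower threshold for all $m\geq2$. We
illustrate the results on two examples.
\end{abstract}

\section{Introduction}
\label{intro}

A controller may be confined to a class of inputs that it did not select.
Two settings discussed in \cite{BOT} are typical:
\begin{enumerate}
\item[(a)] \textit{Damage or takeover.} Some actuators are set by a fault or
an attacker, and the controller operates only the others.
\item[(b)] \textit{Communication.} A user picks a message, and the encoder
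may only pick among the codewords for that message.
\end{enumerate}
In both, the designer wants to divide the inputs into classes so that safety
can be maintained whichever class is imposed.

Buci\'c, Ornik, and Topcu \cite{BOT} turn this task into an edge labeling
problem. Their main theorem \cite[Theorem~2]{BOT} provides a labeling under
a minimum degree condition, and its proof is a union bound over a random
labeling. A second argument, with conditional probabilities, makes the
construction deterministic \cite[Theorem~3]{BOT}. A third evaluates those
probabilities in order to bound the running time
\cite[Proposition~3]{BOT}.

We replace this sequence by one rule and one invariant. Each requirement on
the labeling receives an equal share of one unit of money and bets it on the
label that it needs. Requirements that are passed over divide the pool among
themselves. A requirement that was never met would then finish with more
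money than exists. The proof uses the pigeonhole principle and the
inequality $1-t<e^{-t}$. It involves no probability space, conditioning, or
precomputed degrees, and the running time can be read off the rule.

We should be plain about the extent of the simplification. If only existence
is wanted, the union bound takes a few lines, and we do not claim a shorter
proof of that statement by itself. Our argument, at about the same length,
also yields the algorithm and the controller. With one further inequality it
lowers the degree threshold for $m\geq2$, reaching cases in which the union
bound fails.

Our work is close to earlier research on hypergraph coloring, where the
labelings in question are called panchromatic or polychromatic. The union
bound for two colors is due to Erd\H{o}s \cite{Erd}. Greedy choices guided
by growing weights go back to Erd\H{o}s and Selfridge \cite{ES} and Johnson
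\cite{Joh}, and appear in on-line coloring \cite{AD} and repeated voting
\cite{Lac}. Our proof of Theorem~\ref{main} is a streamlined member of that
family, with the familiar pari-mutuel payout of pool betting. The closest
algorithm known to us is the one-pass derandomization of Pananjady, Bagaria,
and Vaze \cite{PBV}. Like the work of Feige et al.\ \cite{FHKS} and
Cherkashin \cite[Theorem~1.2]{Che}, it uses surplus colors and gives up the
defective ones. For $N$ sets of size at least $\delta$, that approach
produces about $\delta/(\ln N+O(\ln\ln N))$ colors. Theorem~\ref{strong} has
$\ln N+1$ in the denominator. We have not seen this bound elsewhere,
although sharper ones are known for a fixed number of colors and large $N$;
see \cite{Che}. The two-phase count in its proof is borrowed from the usual
analysis of greedy set cover. None of the cited results is used in our
proofs.

The paper is organized as follows. Section~\ref{prob} states the problem,
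and Section~\ref{gam} introduces the game. Section~\ref{cond} proves the
theorem of \cite{BOT} and then its strengthening. Section~\ref{alg} treats
the controller and the running time, and Section~\ref{ex} gives examples.

\textbf{Notation.} We write $\NN$ for the positive integers, $[m]$ for
$\{1,\ldots,m\}$, and $e_i$ for the $i$-th standard basis vector.

\section{Problem Statement}
\label{prob}

We use the model of \cite{BOT}. Fix $m\in\NN$, a finite input set
$\cU\subseteq\ZZ^n$, a safe set $S\subseteq\ZZ^n$, and $x(0)\in S$. The
state evolves by
\[
x(t+1)=x(t)+u(t).
\]

{\em Free partition control problem (FPCP):} Find a partition
$\{U(1),\ldots,U(m)\}$ of $\cU$ and a policy with the following property.
For every sequence $d(0),d(1),\ldots\in[m]$, the policy chooses
$u(t)\in U(d(t))$ from knowledge of $d(0),\ldots,d(t)$, and $x(t)\in S$ for
all $t$.

Throughout, $\hat S$ is a finite set with $x(0)\in\hat S\subseteq S$, and
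$N=|\hat S|$. The directed graph $G_{\hat S}$ on $\hat S$ has the edge set
\[
E_{\hat S}=\{(x,y)\in\hat S\times\hat S \mid y-x\in\cU\}.
\]
The outgoing degree $\deg(x)$ is thus the number of $u\in\cU$ with
$x+u\in\hat S$. We put $\delta=\min_{x\in\hat S}\deg(x)$. The conditions
that \cite{BOT} places on $G_{\hat S}$ and a labeling
$l:E_{\hat S}\to[m]$ are:
\begin{enumerate}
\item[(C1)] $x(0)\in\hat S$;
\item[(C2)] for all $x\in\hat S$ and $j\in[m]$, some edge leaving $x$ has
label $j$;
\item[(C3)] $l(x,y)$ depends only on $y-x$.
\end{enumerate}
We will construct a map $\hat l:\cU\to[m]$ and set $l(x,y)=\hat l(y-x)$.
Then (C1) and (C3) are automatic, and only (C2) needs proof.

\section{Game Formulation}
\label{gam}

Condition (C2) consists of $mN$ requirements, one for each pair $(x,j)$. We
let them compete for the inputs.

\begin{game}
\label{bet}
The players are the pairs $(x,j)\in\hat S\times[m]$, each starting with
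capital $1/(mN)$. One round is played for each $u\in\cU$, in any order.
\begin{enumerate}
\item Every remaining player $(x,j)$ with $x+u\in\hat S$ bets its whole
capital on label $j$. Let $W$ be the total amount bet, and $M$ the largest
amount bet on a single label.
\item A label that attracted the amount $M$ becomes $\hat l(u)$. If nobody
bet, any label will do. The players who bet on $\hat l(u)$ are {\em served}
and leave the game.
\item The other bettors, if any, are {\em passed over}. They divide the
whole pool in proportion to their bets, so the capital of each is multiplied
by $W/(W-M)$.
\end{enumerate}
\end{game}

Players who are passed over bet $W-M>0$ in total and receive $W$. If there
are none, the pool is discarded. The game therefore has the invariant
\begin{equation}
\label{inv}
\text{the remaining players hold at most $1$ in total.}
\end{equation}

If $(x,j)$ is served in the round of $u$, then $(x,x+u)$ is an edge with
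label $j$. Hence (C2) holds as soon as every player is served.

\section{Conditions for a Good Labeling}
\label{cond}

We now prove the main theorem of \cite{BOT}, in constructive form.

\begin{theorem}
\label{main}
Let $\hat S$ be finite, with $x(0)\in\hat S\subseteq S$. If $\delta\geq1$ and
\begin{equation}
\label{old}
\delta\geq m\ln(mN),
\end{equation}
then Game~\ref{bet} serves every player, and the resulting labeling
satisfies (C1)--(C3).
\end{theorem}

\begin{proof}
Suppose that $(x,j)$ is never served. It is then passed over in
$\deg(x)\geq\delta\geq1$ rounds. In each of them $M\geq W/m$ by the
pigeonhole principle, so its capital is multiplied by
\begin{equation}
\label{grow}
\frac{1}{1-M/W}>e^{M/W}\geq e^{1/m}.
\end{equation}
Its final capital exceeds $e^{\delta/m}/(mN)\geq1$, contradicting
\eqref{inv}.
\end{proof}

\begin{remark}
The assumption $\delta\geq1$ is not written in \cite{BOT}, but it costs
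nothing. It follows from \eqref{old} unless $m=N=1$. In that case it is
necessary, since a single vertex without a loop satisfies \eqref{old} and
cannot satisfy (C2).
\end{remark}

The proof of the original theorem is now complete. It did not use the fact
that a rich player can be outbid only by a large amount. Taking this into
account gives a second condition for the same game.

\begin{theorem}
\label{strong}
Let $\hat S$ be finite, with $x(0)\in\hat S\subseteq S$. If
\begin{equation}
\label{new}
\delta>m\ln N+m-1,
\end{equation}
then Game~\ref{bet} serves every player, and the resulting labeling
satisfies (C1)--(C3).
\end{theorem}

\begin{proof}
Suppose that $(x,j)$ is never served. Let $w$ be its current capital and
$s=1/w$. Initially $s=mN$. At least $\delta$ times the player is passed
over, and each time $s$ is replaced by $s'=s(1-M/W)$. By \eqref{grow},
$s'\leq se^{-1/m}$. Moreover, $M\geq w$ because label $j$ attracted at least
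$w$, and $W\leq1$ by \eqref{inv}. Thus $sM/W\geq1$, that is, $s'\leq s-1$.

Let $k=\delta-m+1$, so that $k>m\ln N\geq0$. After the first $k$ of these
rounds, $s\leq mNe^{-k/m}<m$. After the next $m-1$, we have $s<1$. Hence
$w>1$, contradicting \eqref{inv}.
\end{proof}

The right side of \eqref{old} exceeds that of \eqref{new} by $m\ln m-m+1$.
This is positive for $m\geq2$, since $\ln m>1-1/m$. For those $m$,
Theorem~\ref{strong} therefore contains Theorem~\ref{main}.

\section{Efficient Labeling Algorithm}
\label{alg}

The algorithm is simply to play Game~\ref{bet}. As in \cite{BOT}, we count
arithmetic operations. We assume that each edge is given together with the
input that produces it.

\begin{proposition}
\label{time}
Under the assumptions of Theorem~\ref{main} or Theorem~\ref{strong},
Game~\ref{bet} yields a solution of the FPCP in $O(|\cU|+m|E_{\hat S}|)$
operations.
\end{proposition}

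\begin{proof}
Let $U(j)=\{u\in\cU\mid\hat l(u)=j\}$, and record as $\hat u(x,j)$ the input
in whose round $(x,j)$ was served. Then $\hat u(x,j)\in U(j)$ and
$x+\hat u(x,j)\in\hat S$. The sets $U(j)$ are therefore nonempty and
partition $\cU$. By induction on $t$, the policy $u(t)=\hat u(x(t),d(t))$
keeps $x(t)$ in $\hat S\subseteq S$.

Grouping the edges by input takes $O(|\cU|+|E_{\hat S}|)$ operations.
Initializing the capitals takes $O(mN)$, and $N\leq|E_{\hat S}|$ because
$\delta\geq1$. An input with $r$ edges has at most $mr$ bettors, so its
round takes $O(1+mr)$ operations. Summing over the inputs proves the claim.
\end{proof}

Since $|E_{\hat S}|\leq|\cU|N$, this is within the bound
$O(|E_{\hat S}|+|\cU|mN)$ of \cite[Proposition~3]{BOT}.

\begin{remark}
Repeated proportional payouts may produce long fractions. To avoid them, pay
a passed-over player with capital $w$ only $w/(1-\theta)$, where
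$\theta=\max(1/m,w)$. The proofs above show that $\theta\leq M/W$, so
\eqref{inv} is preserved. The capital still grows by a factor greater than
$e^{1/m}$, and its reciprocal still drops by at least $1$, so both theorems
remain valid. After a player is passed over $k\leq|\cU|$ times, the
reciprocal of its capital is an integer multiple of $m^{-k}$ in $[1,mN]$.
All capitals and their sums then have bit length polynomial in $|\cU|$, $m$,
and $N$.
\end{remark}

\section{Examples}
\label{ex}

\subsection{Damaged Vehicle}
We play the game on the running example of \cite{BOT}, where $m=2$ and
$\cU=\{0,\pm e_1,\pm e_2\}\subseteq\ZZ^2$. Take $\hat S=\{a,b\}$ with
$a=x(0)=0$ and $b=e_1$. Each of the four players starts with $1/4$.

In the round of $e_1$, players $(a,1)$ and $(a,2)$ tie. We choose label $1$,
and $(a,2)$ now holds $1/2$. In the round of $0$, label $2$ attracts $3/4$
and label $1$ attracts $1/4$. Thus $(a,2)$ and $(b,2)$ are served, and
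$(b,1)$ holds $1$. That player is served in the round of $-e_1$. Nobody bets
on $\pm e_2$, and we give both label $2$.

The result is $U(1)=\{\pm e_1\}$ and $U(2)=\{0,\pm e_2\}$, the design given
in \cite{BOT}. Here $\delta=2$ satisfies neither \eqref{old} nor
\eqref{new}, so the game can succeed outside both guarantees.

\subsection{Motion on a Segment}
Let $S=\hat S=\{0,\ldots,99\}$ and $\cU=\{-99,\ldots,99\}$, so that
$N=\delta=100$. Condition \eqref{old} holds for $m\leq13$, and \eqref{new}
holds for $m\leq18$. For $m=18$, a uniformly random labeling leaves
$1800\,(17/18)^{100}>5$ requirements unmet on average. The union bound and
its derandomization thus give no guarantee, while Game~\ref{bet} succeeds
for every order of the inputs. The example serves only to compare the
guarantees, since labeling the inputs by their residues modulo $m$ works for
all $m\leq100$.

\section{Conclusion and Future Work}

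For the lattice model of \cite{BOT}, a single invariant proves the degree
condition, constructs the partition and the controller deterministically,
and lowers the threshold to \eqref{new} when $m\geq2$. As in \cite{BOT}, the
finite set $\hat S$ must be supplied in advance.

Two questions seem natural. The first is how far the additive term $m-1$ in
\eqref{new} can be reduced. The second is whether a comparably simple payout
rule can replace $N$ by a local quantity, such as the largest number of
edges produced by one input.

\begin{thebibliography}{9}

\bibitem{BOT} M.~Buci\'c, M.~Ornik, and U.~Topcu, ``Graph-based controller
synthesis for safety-constrained, resilient systems,'' arXiv:1808.04276,
2018.

\bibitem{Erd} P.~Erd\H{o}s, ``On a combinatorial problem,''
\emph{Nordisk Mat. Tidskr.}, vol.~11, pp.~5--10, 1963.

\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,''
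\emph{J. Combin. Theory Ser. A}, vol.~14, pp.~298--301, 1973.

\bibitem{Joh} D.~S. Johnson, ``Approximation algorithms for combinatorial
problems,'' \emph{J. Comput. System Sci.}, vol.~9, pp.~256--278, 1974.

\bibitem{AD} J.~A. Aslam and A.~Dhagat, ``On-line algorithms for 2-coloring
hypergraphs via chip games,'' \emph{Theoret. Comput. Sci.}, vol.~112,
pp.~355--369, 1993.

\bibitem{Lac} M.~Lackner, ``Perpetual voting: Fairness in long-term decision
making,'' in \emph{Proc. AAAI Conf. on Artificial Intelligence}, 2020.

\bibitem{PBV} A.~Pananjady, V.~K. Bagaria, and R.~Vaze, ``The online
disjoint set cover problem and its applications,'' arXiv:1411.5739, 2014.

\bibitem{FHKS} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and
A.~Srinivasan, ``Approximating the domatic number,'' \emph{SIAM J. Comput.},
vol.~32, no.~1, pp.~172--195, 2002.

\bibitem{Che} D.~Cherkashin, ``A note on panchromatic colorings,''
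arXiv:1705.03797, 2017.

\end{thebibliography}
\end{document}
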